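# How far to look ahead? Undecidability and approximation of bicriteria delay management in periodic timetables

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that engineering works slow down one trip of a periodic timetable in every period. If all connections are maintained, the delays may grow without bound. How many passengers per period must miss a connection to prevent this? We study this threshold in the bicriteria model of Ginkel and Schöbel, repeated over an unbounded horizon. Source delays are known, connections lie within one period, and there are no capacity constraints and no cap on delays.

We prove that no algorithm can compare the threshold with a given number, even if only one trip is disturbed. Nevertheless, if every circulating vehicle can absorb its own source delays, the whole trade-off curve can be approximated within an additive error $\varepsilon$ in space polynomial in the input size and in $\log(1/\varepsilon)$. The reason is that plans of singly exponential length suffice. Already for an inverse polynomial error, exponential length can be necessary and approximating the threshold is PSPACE-hard. For one source delay that does not recur, and binary encoded data, the exact bicriteria decision problem is PSPACE-complete.

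## 1 Introduction and Literature Review

A vehicle that waits for a late feeder saves a connection, but passes the delay on. Ginkel and Schöbel (2007) treat the sum of all delays and the weighted number of missed connections as two objectives. They prove that this *bicriteria delay management problem* (BDM) is NP-hard, and they compute all efficient points within time windows of 20 to 70 minutes.

Delays, however, do not stop at the end of a window. Most timetables are periodic, and vehicles carry their delays into the next period. If the disturbance itself persists, it may even be impossible to maintain all connections with bounded delays. The end of the trade-off curve at which the fewest connections are missed, which is trivial in a finite window, then becomes a *stability threshold*. In this paper we ask whether the curve can still be computed, and how long a window is needed to approximate it.

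Two lines of earlier work are relevant.

1. For finite networks, the complexity of delay management was studied in (Gatto et al. 2004; Gatto et al. 2005). An online version is PSPACE-hard (Berger et al. 2011), but there the future delays are uncertain. Periodic timetables are commonly modeled in max-plus algebra. With fixed connections, stability is an eigenvalue problem (Goverde 2007). Control by breaking connections is studied in (Heidergott and de Vries 2001; van den Boom and De Schutter 2006). That periodic versions of NP-complete problems are often PSPACE-complete goes back to Orlin (1981).

2. The closest results concern a controller who picks, in each step, a max-plus matrix from a given list. Undecidability results for such systems appear in (Krob 1994; Degorre et al. 2010; Almagor et al. 2011). Daviaud et al. (2017) show that the least possible growth rate is not computable and is PSPACE-hard to approximate. They also show that it can be approximated, using a procedure of Colcombet and Daviaud (2013) whose known space bound is exponential.

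The lower bounds of the second line do not apply directly to delay management. A dispatcher is not confined to a list. Any set of connections may be dropped at an additive price, and dropping all of them once in a long while costs almost nothing on average. Constraints that are checked only occasionally can therefore be bypassed.

We prove the following in the model of Section 2. Comparing the stability threshold with a given number is undecidable (Theorem 1). Approximating it within an inverse polynomial error is PSPACE-hard and can require exponentially many different decisions, even if all numbers are small (Theorem 2). With one non-recurring delay and binary data, the decision problem is PSPACE-complete (Theorem 3). In each case only one activity has a source delay. On the positive side, a singly exponential window approximates the entire curve (Theorem 4), which gives a polynomial-space algorithm (Theorem 5).

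Section 2 introduces the model. Section 3 builds networks in which it pays to follow prescribed rules, although nothing forces the dispatcher to do so. The lower bounds are derived in Section 4 and the algorithm in Section 5.

## 2 A model for periodic bicriteria delay management

One period is described by a finite acyclic event-activity network $\mathcal N=(\mathcal E,\mathcal A)$ with $\mathcal A=\mathcal A_{drive}\cup\mathcal A_{wait}\cup\mathcal A_{change}$. The driving and waiting activities of each vehicle form a path, and these paths partition $\mathcal E$. The changing activities are called *connections*.

Given a timetable $\Pi$ and minimal durations $L_a$, activity $a=(i,j)$ has slack $s_a=\Pi_j-\Pi_i-L_a\ge0$. It also has a source delay $d_a\ge 0$, which is zero for connections. Each connection has a weight $w_a\ge1$. All data are integers.

The network is repeated in periods $t=1,2,\dots$. Vehicles $1,\dots,n$, where $n\ge1$, *circulate*: a turnaround with slack $\sigma_g\ge1$ leads from the last event of vehicle $g$ to its first event in the next period. All other vehicles start each period afresh.

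A *policy* is a sequence of sets $Z_t\subseteq\mathcal A_{change}$ of dropped connections. The *state* $\xi(t)\in\mathbb N^n$ lists the delays carried into period $t$, with $\xi(1)=0$. The delays of the events are the least nonnegative solution of

$$x_{\mathrm{first}(g)}(t)\ge\xi_g(t),\qquad x_j(t)\ge x_i(t)+d_a-s_a\quad\text{for } a=(i,j)\notin Z_t ,$$

and the next state is $\xi_g(t+1)=\max\{0,\,x_{\mathrm{last}(g)}(t)-\sigma_g\}$.

This is the critical path solution of (Ginkel and Schöbel 2007). Any disposition timetable is weakly dominated by the policy that drops the connections it misses, so it suffices to consider policies. Lowering the state or dropping more connections never increases a delay. We call this property *monotonicity*.

We distinguish one-time and recurring disturbances.

**(BDM-Once)** The source delays occur in period 1 only. Given $B$ and $W$, decide whether some policy satisfies $\sum_t\sum_i x_i(t)\le B$ and $\sum_t w(Z_t)\le W$.

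**(BDM-Rec)** The source delays occur in every period. For each circulating vehicle, its total slack, including the turnaround, exceeds its total source delay. Minimize

$$F_{\mathcal E}=\limsup_{T\to\infty}\frac1T\sum_{t\le T}\sum_{i\in\mathcal E}x_i(t)\qquad\text{and}\qquad F_{\mathcal A}=\limsup_{T\to\infty}\frac1T\sum_{t\le T}w(Z_t).$$

The assumption in (BDM-Rec) ensures that dropping all connections keeps the delays bounded. The *trade-off curve* and the *stability threshold* are

$$\rho(B)=\inf\{F_{\mathcal A}:F_{\mathcal E}\le B\},\qquad \rho^*=\inf\{F_{\mathcal A}:F_{\mathcal E}<\infty\}.$$

**Example 1** *A circulating bus makes two trips per period, with slack 2 between them and turnaround slack 1. Its first trip feeds a train with a recurring source delay of 2, and the train feeds its second trip. Both connections have weight 1, and there is no other slack. If both are kept, the state grows by 1. It never falls by more than 3, and dropping the second connection lowers it by 3 as long as it is at least 3. Hence $\rho^*=1/4$, whereas taking the same decisions in every period costs at least 1.*

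Inequalities between vectors or matrices are meant entrywise, and a scalar is added to every entry. We write $\max\xi$ and $\operatorname{mean}\xi$ for the largest and the average coordinate. We will repeatedly use the following consequence of the definitions:

$$F_{\mathcal E}<\infty\ \Longrightarrow\ \max\xi(T+1)\text{ is bounded along an infinite sequence of times }T. \tag{1}$$

## 3 Delay management with prescribed modes

A *mode system* on $n$ coordinates consists of the following data:

- *options* $1,\dots,m$, partitioned into $\kappa$ groups;
- a symmetric *conflict* relation that contains all pairs of distinct options from the same group;
- for each option $p$, a list $S_p$ of *entries* $(i,j,\ell)$, where $i,j$ are coordinates and $\ell$ is an integer with $|\ell|\le U$, for a given integer $U\ge1$;
- a *start vector* $V\in\{-2,-1,0\}^n$ with $\max V=0$.

A *mode* $A$ is a conflict-free choice of one option from each group. It acts on vectors by

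$$(A\xi)_j=\max\{\xi_i+\ell:(i,j,\ell)\text{ is an entry of a chosen option}\}.$$

We require that every mode contains exactly one diagonal entry $(j,j,v_j)$ for each $j$, and that these *velocities* $v_j=v_j(A)$ sum to zero. Thus $A\xi\ge\xi+v(A)$ and $\operatorname{mean}A\xi\ge\operatorname{mean}\xi$.

We now turn a mode system into a network. Let

$$k=\sum_{p}(|S_p|+2)-\kappa,\qquad \lambda=3U,\qquad G=2n\lambda(k+1),\qquad K=4mn(k+1).$$

For (BDM-Rec) we set $c=\gamma=\lambda K/2$. For (BDM-Once), where we only use $V=0$, we set $c=\lambda K+1$ and $\gamma=-1$. In both cases

$$\lambda K=c+\gamma\qquad\text{and}\qquad c\ge mG. \tag{2}$$

Every trip is a round trip from one common station, modeled by a driving activity without slack. Coordinate $i$ becomes a circulating vehicle with two trips $\alpha_i$ and $\omega_i$. The waiting activity between them has slack $c+U-1$, and $\sigma_i=1$.

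A *gate* is a connection without slack between two new non-circulating vehicles, each making one trip. We use these gates:

- one *valve* of weight $K-k$;
- for each option $p$, a *guard* of weight $|S_p|+1$ and a *selector* of weight 2;
- for each entry of each option, a *switch* of weight 1.

The second trip of the valve has source delay $\gamma+1$. There is no other source delay. (For (BDM-Once) this describes the periods $t\ge2$.)

All remaining connections are called *links* and have weight $K+1$. Any larger weight works as well. A link into a gate ends at its first trip, and a link out of a gate starts at its second trip.

| Links | Slack |
|---|---|
| $\alpha_i\to$ valve, for all $i$ | $0$ |
| valve $\to\omega_j$, for all $j$ | $-V_j$ |
| $\alpha_i\to$ guard of $p$, for all $i,p$ | $0$ |
| guard of $p\to$ selector of $p$ and each switch of $p$ | $0$ |
| $\alpha_i\to$ switch of $(i,j,\ell)\to\omega_j$ | $c-1-\ell$, then $0$ |
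| $\alpha_1\to$ selector of $p\to\omega_1$ | $pG$, then $c+U-pG$ |
| selector of $p\to$ selector of $p'$, for conflicting $p<p'$ | $0$ |

The network is acyclic, and all slacks are nonnegative by (2). To obtain a timetable, schedule the events far enough apart in a topological order and put $L_a=\Pi_j-\Pi_i-s_a$.

We distinguish three types of periods.

- A period is *open* if neither the valve nor a link is dropped.
- It is *regular with mode $A$* if exactly the following are dropped: the valve, the guards of the options in $A$, and the selectors and switches of all other options.
- Otherwise it is *irregular*.

The *balance* of period $t$ is

$$\beta_t=\lambda\,w(Z_t)-\gamma+\operatorname{mean}\xi(t+1)-\operatorname{mean}\xi(t). \tag{3}$$

**Lemma 1** *Write $\xi=\xi(t)$ and $\xi'=\xi(t+1)$. Then $\xi'\ge\xi-c-U$, and the following hold.*

*(a) If $t$ is open, then $\xi'\ge\max\xi+\gamma+V$. If $Z_t=\emptyset$, then $\xi'$ is the positive part of this vector.*

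*(b) If $t$ is regular with mode $A$, then $w(Z_t)=K$, $\beta_t\ge0$, and $A\xi-c\le\xi'\le\max\{A\xi-c,\gamma,0\}$.*

*(c) If $t$ is irregular, then $w(Z_t)\ge K-k$ and $\beta_t\ge2U$.*

**Proof:** The first bound follows from each vehicle's own path.

In (a), the paths through the valve give the stated vector. All other paths contribute at most $\max\xi-1$, and $\gamma+V\ge-1$.

In (b), a chosen option contributes weight $|S_p|+1$ and any other option $|S_p|+2$. Together with the valve this gives $K$. A kept guard leads only to dropped gates. A kept selector leads only to $\omega_1$ and to dropped selectors. So a path from some $\alpha_i$ to some $\omega_j$ is of one of three kinds:

- it uses one chosen switch and contributes $\xi_i+\ell-c$;
- it uses one selector and contributes $\xi_1-c-U-1$ to coordinate 1;
- it stays on vehicle $j$ and contributes $\xi_j-c-U$.

The last two kinds are dominated by the diagonal entries. Paths starting at a punctual event elsewhere contribute at most $\gamma$. This proves the bounds on $\xi'$, and $\beta_t\ge0$ follows from (2).

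For (c), first let $w(Z_t)\ge K+1$. Then (2) and the first bound give $\beta_t\ge\lambda-U=2U$.

Now let $w(Z_t)\le K$. No link is dropped, so the valve is dropped and $w(Z_t)\ge K-k$. Say that two kept gates *clash* if a link joins them. Suppose there is no clash, and consider the dropped weight among the gates of an option $p$.

- If its selector is kept, its guard is dropped. The weight is at least $|S_p|+1$, with equality only if all its switches are kept.
- If its selector is dropped and its guard is kept, all its switches are dropped. The weight is $|S_p|+2$.
- If both are dropped, the weight is at least $|S_p|+3$.

At most one selector per group is kept. The total over all options is therefore at least $k$, with equality only in a regular period. This is a contradiction, so there is a clash.

Each of the three kinds of clash (guard and switch, guard and selector, two selectors) yields a path from some $\alpha_j$ to $\omega_j$ with slack at most $c+U-G$. Hence

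$$\operatorname{mean}\xi'\ge\operatorname{mean}\xi-c-U+(G-1)/n,$$

and $\beta_t\ge-\lambda k-U+(G-1)/n\ge\lambda-U=2U$.

QED

**Lemma 2** *Consider (BDM-Rec), and let $A_1,\dots,A_R$ with $R\ge1$ be modes such that $\max(A_R\cdots A_1V)\le-\theta$. If $\theta=0$, then $\rho^*\le K/2$. If $\theta=1$, then $\rho^*<K/2$.*

**Proof:** After a period without drops, the state has the form $h+V$ for a scalar level $h$. Begin with such a period.

A *round* consists of regular periods with modes $A_1,\dots,A_R$, followed by $R$ periods without drops. By Lemma 1(b) and $U\le c=\gamma$, the largest coordinate after the regular periods is at most $\max\{h-cR-\theta,\,c\}$. The level after the round is thus at most $\max\{h-\theta,\,c+cR\}$.

For $\theta=0$, repeating the round keeps the state bounded and gives $F_{\mathcal A}=K/2$. For $\theta=1$, insert one more period without drops after every $c$ rounds. The state is still bounded, and $F_{\mathcal A}=KcR/(2cR+1)<K/2$.

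QED

## 4 The complexity of (BDM-Rec) and (BDM-Once)

We start with the exact threshold. Representing a counter by two opposite weights is a standard device, see (Degorre et al. 2010; Almagor et al. 2011). Lemma 1(c) allows us to use it against a dispatcher who may drop anything.

**Theorem 1** *No algorithm decides, for an instance of (BDM-Rec) and an integer $\rho$, whether $\rho^*<\rho$. This holds even if only one activity has a source delay.*

**Proof:** A *counter program* has finitely many counters $C_r\in\mathbb N$ and finitely many rules. A rule tests some counters for "$=0$" or "$\ge1$" and, if all tests succeed, adds a vector $u$ with entries in $\{-1,0,1\}$. Only counters tested for "$\ge1$" may be decreased.

It is undecidable whether the zero vector can be reached from the unit vector $e_1$. Indeed, halting of two-counter machines started with empty registers is undecidable (Minsky 1967). Use one further counter for each instruction to mark the current position, and let the machine clear its registers and its marker when it halts.

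Given a program, we take two coordinates $r^+,r^-$ per counter and a single group whose options are the rules. For every $r$, a rule with update $u$ has the entries

- $(r^+,r^+,u_r)$ and $(r^-,r^-,-u_r)$;
- $(r^+,r^-,-u_r)$ if it tests $C_r=0$;
- $(r^-,r^+,u_r+2)$ if it tests $C_r\ge1$.

Encode a configuration $C$ by the vector $X(C)$ with $X(C)_{r^\pm}=\pm C_r$. Put $U=3$ and $V=X(e_1)-1$, so that $\operatorname{mean}V=-1$.

A rule whose tests succeed maps $X(C)$ to $X(C+u)$. If a test of counter $r$ fails, the coordinates $r^+$ and $r^-$ of the image sum to at least 2. No later mode decreases this sum.

Suppose that zero is reachable. The corresponding modes map $V$ to the constant vector $-1$, so $\rho^*<K/2$ by Lemma 2.

Suppose that zero is not reachable. Every sequence of modes then either contains a failed test or ends in a nonzero configuration. In both cases it maps $X(e_1)$ to a vector with a coordinate of at least 1. Hence

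$$\max(A_R\cdots A_1V)\ge0\quad\text{for all modes }A_1,\dots,A_R,\ R\ge0. \tag{4}$$

For an arbitrary policy define

$$\Psi(T)=\sum_{t\le T}\bigl(\lambda w(Z_t)-\gamma\bigr)+\max\xi(T+1).$$

**Claim:** $\Psi(T)\ge0$ for all $T\ge0$.

If no period up to $T$ is open, then $\Psi(T)\ge\sum_{t\le T}\beta_t\ge0$. Otherwise let $t\le T$ be the last open period, so that $\xi(t+1)\ge\max\xi(t)+\gamma+V$. By induction it suffices to show $\Psi(T)\ge\Psi(t-1)$.

**Case 1:** The periods $t+1,\dots,T$ are all regular, with modes $A_1,\dots,A_R$. Then

$$\xi(T+1)\ge\max\xi(t)+\gamma-cR+A_R\cdots A_1V.$$

Each of these periods adds $\lambda K-\gamma=c$ to the sum in $\Psi$, and period $t$ adds at least $-\gamma$. The inequality follows from (4).

**Case 2:** One of them is irregular. We bound $\max\xi(T+1)$ from below by the mean and obtain

$$\Psi(T)-\Psi(t-1)\ge\operatorname{mean}V+\sum_{s=t+1}^T\beta_s\ge-1+2U>0.$$

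By the claim and (1), every policy with $F_{\mathcal E}<\infty$ has $F_{\mathcal A}\ge\gamma/\lambda=K/2$. So $\rho^*<K/2$ holds exactly if zero is reachable.

QED

The advantage over $K/2$ in this proof may be extremely small. Our second mode system produces a gap that occasional violations cannot close.

Consider a game in which bits $b_1,\dots,b_q$ are fixed in this order. Some positions are *random* and are set by a fair coin. The others are set by a player who sees all earlier bits. The player wins if a given CNF formula is satisfied. It is PSPACE-hard to distinguish games that can be won with probability 1 from games in which no strategy wins with probability above $1/2$. This follows from IP = PSPACE (Shamir 1992), see (Condon et al. 1997).

The mode system of a game has $V=0$, an arbitrary $U\ge1$, and the following coordinates.

- A coordinate $z$ has velocity 0.
- For each random position $i$, a coordinate $y_i$ has velocity $U(2b_i-1)$.
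- For each random $i$ and each $j<i$ there is a coordinate $h_{ij}$. Its *partner* $P$ is $y_i$ if $b_j=1$, and $z$ if $b_j=0$. It has the same velocity $v$ as its partner, and the two are *tied* by the entries $(h_{ij},P,v)$ and $(P,h_{ij},v)$.
- Each $y_i$ and each $h_{ij}$ has a mirror coordinate with the opposite velocity and no other entries.

To realize this with options, take a group of two options for each bit and a group of four options for each of the above pairs $(b_j,b_i)$. These carry the entries of the $y_i$, the $h_{ij}$ and their mirrors. Add a group of one option carrying $(z,z,0)$. For each clause, add a group with one option per literal and no entries. Options from different groups conflict if they require different values of a bit. The modes then describe exactly the satisfying assignments.

Whenever $b_j$ changes, $h_{ij}$ changes its partner. This raises some coordinate unless $y_i$ and $z$ agree. Suspending the new tie for a few periods only postpones the rise.

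**Lemma 3** *If the game has $r$ random positions and can be won with probability 1, then a sequence of $2^r$ modes maps $0$ to $0$.*

**Proof:** List the plays of a deterministic winning strategy in lexicographic order of their random bits. Fix a random position $i$. The plays with a given prefix $(b_1,\dots,b_{i-1})$ are consecutive, and half of them have $b_i=1$.

Suppose that only the velocities act. Then $y_i$ and all $h_{ij}$ are zero before and after each such stretch, and within a stretch $h_{ij}$ moves with its partner. So tied coordinates always agree, the ties have no effect, and the final vector is $0$.

QED

Put $\eta=1/(15qn(k+1))$. Note that neither $\eta$ nor $K$ depends on $U$.

**Lemma 4** *Consider an interval of periods that starts in a state with all coordinates equal. Let $N$ of its periods be regular or irregular, and let $\Delta$ be the difference between the largest and the smallest coordinate of its final state. Suppose that no strategy produces, with probability above $1/2$, an assignment used in one of its regular periods. Then*

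$$\sum_t\beta_t\ge\eta\,UN-\Delta .$$

**Proof:** Define the *nominal step* of a period to be the constant vector $\gamma$ if it is open, $v(A)-c$ if it is regular with mode $A$, and the constant vector $-c$ if it is irregular. Let the *deviation* be $\xi(t+1)-\xi(t)$ minus the nominal step, and let $e_t$ be its $\ell_1$-norm.

In open and regular periods the deviation is nonnegative, so $e_t\le n\beta_t$ by (2) and (3). In an irregular period its coordinates are at least $-U$ and sum to at most $n(\beta_t+\lambda k)$. Hence $e_t\le n(\beta_t+\lambda k+2U)$, where $\beta_t\ge2U$. Altogether,

$$E:=\sum_te_t\le2n(k+1)\sum_t\beta_t. \tag{5}$$

If two coordinates are tied in a regular period $t$, they differ in $\xi(t)$ by at most $e_t$, because the smaller one deviates by at least their difference.

Fix a random position $i$ and let $Y(t)=\xi_{y_i}(t)-\xi_z(t)$. Up to an error $e_t$, period $t$ changes $Y$ by $U(2b_i-1)$ if it is regular, and by 0 otherwise.

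Let $t<t'$ be consecutive regular periods that differ in some $b_j$ with $j<i$. Then $h_{ij}$ is tied to one of $y_i,z$ in period $t$ and has the same nominal steps as this partner in periods $t,\dots,t'-1$. In period $t'$ it is tied to the other one. Therefore

$$|Y(t')|\le e_t+\sum_{t\le s<t'}e_s+e_{t'} .$$

These bounds sum to at most $3E$ over all such pairs.

Cut the interval before each such $t'$. Within a piece, all regular periods share the prefix $(b_1,\dots,b_{i-1})$. Moreover, $U|\sum(2b_i-1)|$, with the sum taken over these periods, is at most the sum of $|Y|$ at the two ends of the piece and of the $e_t$ inside it. Let $R(\pi,b)$ count the regular periods with prefix $\pi$ and $b_i=b$. Summing over the pieces gives

$$\sum_\pi|R(\pi,1)-R(\pi,0)|\le(7E+\Delta)/U. \tag{6}$$

Let $R$ be the number of regular periods. If $R>0$, let $\mu$ be the distribution of the assignment in a uniformly chosen regular period. Let the player draw each of her bits from $\mu$ conditioned on the earlier bits, playing arbitrarily if this is undefined.

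Couple the play with a sample from $\mu$, bit by bit. They can first disagree only at a random position $i$, and this happens with probability at most

$$\sum_\pi\mu(\pi)\,\bigl|\mu(b_i=1\mid\pi)-\tfrac12\bigr|\le\frac{7E+\Delta}{2UR}$$

by (6). By assumption they disagree with probability at least $1/2$. Hence $UR\le q(7E+\Delta)$, which also holds for $R=0$.

Finally, Lemma 1(c) gives $2U(N-R)\le\sum_t\beta_t$. With (5) we obtain $UN\le15qn(k+1)\sum_t\beta_t+q\Delta$, and the lemma follows.

QED

**Theorem 2** *The following hold for instances of (BDM-Rec) with one disturbed activity, in which all numbers and $1/\varepsilon$ are polynomially bounded in the size of the network.*

*(a) Given $\rho$ and $\varepsilon$, it is PSPACE-hard to distinguish $\rho^*\le\rho$ from $\rho^*\ge\rho+\varepsilon$.*

*(b) For every $q$ there is such an instance, of size polynomial in $q$, in which every policy with $F_{\mathcal E}<\infty$ and $F_{\mathcal A}<\rho^*+\varepsilon$ uses more than $2^{q-1}$ different sets $Z_t$.*

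**Proof:** Take the network of a game with $U=1$, and put $\rho=K/2$ and $\varepsilon=\eta/9$. If the game can be won with probability 1, then $\rho^*\le K/2$ by Lemmas 2 and 3.

Now consider a policy with $F_{\mathcal E}<\infty$ whose regular periods satisfy the hypothesis of Lemma 4. Let $T$ run through the times given by (1), and apply the lemma to the periods $1,\dots,T$. By Lemma 1,

$$\operatorname{mean}\xi(T+1)\ge c(T-N)-(c+1)N,$$

so $N\ge T/3-O(1)$. Lemma 4 and (3) then give

$$\sum_{t\le T}\bigl(3w(Z_t)-\tfrac32K\bigr)\ge\eta T/3-O(1).$$

Thus $F_{\mathcal A}\ge K/2+\varepsilon$.

If the game cannot be won with probability above $1/2$, every policy satisfies the hypothesis. This proves (a). For (b), take $q$ random positions and no clauses. Then $\rho^*\le K/2$, and the hypothesis holds for every policy that uses at most $2^{q-1}$ different sets.

QED

In (BDM-Once) the delays disappear by themselves, since every turnaround has positive slack. Finding the best recovery is nevertheless hard.

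**Theorem 3** *With times and weights encoded in binary, (BDM-Once) is PSPACE-complete, even if there is only one source delay.*

**Proof:** The largest delay is at most $\sum_ad_a$ and falls by at least 1 per period until it vanishes. We can guess the sets $Z_t$ one at a time, storing only the state and the two totals. Membership follows from PSPACE = NPSPACE (Savitch 1970).

For hardness, take a game with $r$ random positions. Put $R=2^r$, $W=KR$ and $U=(2W+3)/\eta$. Build the network with $\gamma=-1$, and give the links weight $W+1$ so that none can be dropped. In period 1 the second trip of the valve has source delay

$$D=(2W+3)(\lambda W+2W+2)+(R+1)\lambda W+1.$$

Every policy within the budget $W$ has $\xi(2)=D-1$ in all coordinates. Define

$$m_t=D+1-t-\lambda W,\qquad T_0=D-\lambda W,\qquad B=|\mathcal E|\Bigl(\sum_{t=1}^{T_0}m_t+(R+1)\lambda W\Bigr).$$

The sum equals $T_0(T_0+1)/2$, so all these numbers can be computed in polynomial time.

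Suppose the game can be won with probability 1. Use the modes of Lemma 3 in periods $2,\dots,R+1$, and drop nothing otherwise. The total weight is $W$. For $t\le R+1$, all delays are at most $D+1-t=m_t+\lambda W$. Since $D-1-cR=m_{R+2}$, all delays in a later period $t$ are at most $\max\{m_t,0\}$. The total delay is at most $B$.

Now suppose the game cannot be won with probability above $1/2$, and consider a policy within the budget. Call a period $t\ge3$ *quiet* if $Z_{t-1}=Z_t=\emptyset$. At most $2W+2$ periods are not quiet.

In a quiet period, $\xi(t)$ is a constant vector by Lemma 1(a). Every event has at least this delay, because it is reached from some $\alpha_i$ without slack. By (3),

$$\operatorname{mean}\xi(t)-m_t=\lambda\Bigl(W-\sum_{s=2}^{t-1}w(Z_s)\Bigr)+\sum_{s=2}^{t-1}\beta_s .$$

The right-hand side is at least $\eta U=2W+3$. If one of the periods $2,\dots,t-1$ is not open, this follows from Lemma 4 with $\Delta=0$. Otherwise $\beta_s\ge\lambda w(Z_s)$ for all of them, and the right-hand side is at least $\lambda W\ge\eta U$.

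The total delay divided by $|\mathcal E|$ is therefore at least

$$\sum_{t=1}^{T_0}m_t+(2W+3)T_0-(2W+2)(D+2W+3).$$

By the choice of $D$, this equals $B/|\mathcal E|+1$.

QED

## 5 An approximation algorithm for (BDM-Rec)

We return to arbitrary instances. A policy close to the threshold may build up very large delays and reduce them much later, so we cannot simply cut out a short window. Instead we compress the whole policy, scaling its length, its weight and its delays by the same factor.

A *word* $u$ is a finite sequence of $\nu\times\nu$ matrices over $\mathbb R\cup\{-\infty\}$, and $|u|$ is its length. Its max-plus product is denoted by $P_u$. Thus $P_u[i,j]$ is the largest weight of a walk from $i$ to $j$ that takes one step in each matrix of $u$.

The next lemma follows the general plan of Colcombet and Daviaud (2013), who approximate long products through a recursive factorization. Since a vehicle cannot get rid of its own delay by dropping a connection, our matrices have finite diagonals. This permits a recursion of depth $\nu^2$, based on the arch factorization of Hébrard (1991).

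**Lemma 5** *Let $M\ge1$ and $0<\delta\le1$, and put $Q=\lceil2\nu^2M/\delta\rceil$ and $C=M(17Q^2\nu^3)^{\nu^2}$. Let $u$ be a word of matrices with finite diagonals and with all finite entries in $[-M,M]$. For every $\theta\in(0,1]$ there is a subsequence $u'$ of $u$ with*

$$P_{u'}\le\theta P_u+\delta\theta|u|+C .$$

**Proof:** Divide all entries by $M$. The finite entries of any product $P_v$ then lie in $[-|v|,|v|]$. Let $\Gamma(u)$ be the digraph of all pairs $(i,j)$, loops included, that are finite in some matrix of $u$.

We show by induction on $r$ that, if $\Gamma(u)$ has at most $r$ arcs, there is a subsequence with

$$P_{u'}\le\theta P_u+\frac{2r}{Q}\,\theta|u|+C_r,\qquad\text{where } C_0=0,\quad C_r=16Q^2\nu^3(C_{r-1}+1).$$

The case $r=\nu^2$ implies the lemma. For $r=0$ the word is empty. Now let $r\ge1$ and let $u$ be nonempty.

*Factorization.* Repeatedly split off the shortest prefix whose digraph is all of $\Gamma(u)$, and call it an *arch*. An arch is a word with fewer arcs followed by one matrix. The remainder at the end also has fewer arcs.

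Combine $\nu$ consecutive arches into a *tour* and $Q$ consecutive tours into a *batch*. Choose a shortest tour in each complete batch. Denoting the chosen tours by $s_l$, we obtain

$$u=u_0\,s_1\,u_1\cdots s_L\,u_L,\qquad \sum_l|s_l|\le|u|/Q .$$

Each $u_l$ has at most $2Q\nu$ arches, counting the remainder as one. If $i$ and $j$ lie in the same strong component of $\Gamma(u)$, then

$$P_{s_l}[i,j]\ge-|s_l|, \tag{7}$$

because a walk can use any one arc in each arch and wait on the diagonal otherwise.

*Shrinking the factors.* Put $N=2Q^2\nu(C_{r-1}+1)$ and

$$\theta_l=\min\{1,\max\{\theta,N/|u_l|\}\},\qquad p_l=\theta/\theta_l,\qquad B_l=P_{u_l}+\frac{2r-1}{Q}|u_l|,$$

with $\theta_l=1$ if $u_l$ is empty. There is a subsequence $u_l'$ of $u_l$ with

$$P_{u_l'}\le\theta_lB_l . \tag{8}$$

For $\theta_l=1$ take $u_l'=u_l$. Otherwise $\theta_l|u_l|\ge N$. Apply the induction hypothesis with factor $\theta_l$ to each word with fewer arcs, and keep the last matrix of each arch. The additive errors total at most $2Q\nu(C_{r-1}+1)=N/Q\le\theta_l|u_l|/Q$, which gives (8).

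If $p_l<1$, then $\theta_l|u_l|\le N$. In this case the finite entries of $\theta_lB_l$ have absolute value at most $2N$.

*Selecting factors.* For a strong component $J$ of $\Gamma(u)$, let $\varphi_l(J)=\max_{i,j\in J}B_l[i,j]$. There are $\chi_l\in\{0,1\}$, with $\chi_l=1$ whenever $p_l=1$, such that

$$\Bigl|\sum_{l\le l'}(\chi_l-p_l)\,\theta_l\,\varphi_l(J)\Bigr|\le2\nu N\quad\text{for all }l'\text{ and }J. \tag{9}$$

This is the rounding argument of Bárány and Grinberg (1981). Introduce the variables in order, each with initial value $p_l$, and never change an integral one. Whenever $\nu+1$ variables are fractional, move them along a linear dependence that keeps all sums at zero, until one becomes integral. At the end, round the remaining ones arbitrarily. After step $l'$, at most $\nu$ of the variables with index up to $l'$ can still change, which proves (9).

Let $u'$ be the concatenation of the $u_l'$ with $\chi_l=1$.

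*Comparing walks.* Take a best walk from $i$ to $j$ in $u'$. Let it enter factor $l$ at $i_l$ and leave it at $i_{l+1}$, with $i_{l+1}=i_l$ if $\chi_l=0$. Call $l$ *special* if $l\in\{0,L\}$ or if $i_l$ and $i_{l+1}$ lie in different components. There are at most $\nu+1$ special indices. The other indices form at most $\nu$ intervals, and on each of them the component $J$ is constant.

Put $a_l=B_l[i_l,i_{l+1}]$ for special $l$, and $a_l=\varphi_l(J)$ otherwise. All these numbers are finite. By (8) and (9),

$$P_{u'}[i,j]\le\sum_l\chi_l\theta_la_l\le\theta\sum_la_l+2N(\nu+1)+4\nu^2N\le\theta\sum_la_l+C_r .$$

Each $a_l$ belongs to a walk in $u_l$ from the component of $i_l$ to the component of $i_{l+1}$. The first of these walks starts at $i$ and the last ends at $j$. By (7) they can be joined through the tours $s_l$ to a walk in $u$. Hence

$$\sum_la_l\le P_u[i,j]+\frac{2r-1}{Q}|u|+\frac{|u|}{Q},$$

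which completes the induction.

QED

Call a period *closed* if all connections are dropped. Let $\xi^0$ be the state after one closed period starting from 0. We call it the *rest state*. By monotonicity, $\xi(t)\ge\xi^0$ for every policy and all $t\ge2$. By the assumption in (BDM-Rec), a closed period maps $\xi$ to a state of at most $\max\{\xi-1,\xi^0\}$. So $h\ge1$ closed periods lead from any state $\xi\le h$ to rest.

An *$H$-block* is a sequence $Z_1,\dots,Z_H$ that leads from $\xi^0$ back to $\xi^0$. Its *point* is the pair consisting of its total delay and its total weight, both divided by $H$. Let $\mathcal K_H$ be the convex hull of these points. Every point of $\mathcal K_H$ is attained by a policy: after one closed period, concatenate blocks with the appropriate frequencies.

Let $M$ be the maximum of $n+4$, of $|\mathcal E|$, and of the sum of all slacks (including turnarounds), source delays and weights.

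**Theorem 4** *For every instance of (BDM-Rec) and every rational $\varepsilon\in(0,1)$, one can compute in polynomial time a number $H=(M/\varepsilon)^{O(n^2)}$ with the following property. For each policy with $F_{\mathcal E}<\infty$ there is a point $(f,f')\in\mathcal K_H$ with $f\le F_{\mathcal E}$ and $f'\le F_{\mathcal A}+\varepsilon$.*

**Proof:** We first construct a short block close to the threshold. Associate with each set $Z$ a matrix of dimension $\nu=n+4$ with the following finite entries.

- For circulating vehicles $g,g'$, entry $[g,g']$ is the largest value of $\sum(d_a-s_a)-\sigma_{g'}$ over the paths from $\mathrm{first}(g)$ to $\mathrm{last}(g')$ that avoid $Z$, if there is such a path.
- An extra index 0 has entry $[0,0]=0$. Entry $[0,g]$ is coordinate $g$ of the state reached from state 0 under $Z$.
- Three isolated indices have diagonal entries $w(Z)$, $1$ and $-1$.

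The indices $0,\dots,n$ describe the evolution of $(0,\xi(t))$. The other three record the weight and the length of a word. All diagonal entries are finite, and all finite entries lie in $[-M,M]$.

Put $\delta=\varepsilon/(14M)$, take $C$ from Lemma 5, and let $L=\lceil(C+M)/\delta\rceil$. By the definition of $\rho^*$ and by (1), there are a policy and a time $T\ge L$ with

$$\max\xi(T+1)\le\delta T,\qquad \sum_{t\le T}w(Z_t)\le(\rho^*+\delta)T .$$

Since $\xi(1)=0$, the product of the first $T$ matrices has entries at most $\delta T$ on the indices $0,\dots,n$.

Apply Lemma 5 with $\theta=L/T$. The resulting subsequence has length between $(1-2\delta)L$ and $(1+2\delta)L$, and weight at most $(\rho^*+3\delta)L$. It leads from $\xi^0\le M$ to a state of at most $M+3\delta L\le4\delta L$. Appending $\lfloor4\delta L\rfloor$ closed periods gives a block of length between $L$ and $2L$. Its average weight is at most $\rho^*+7\delta M=\rho^*+\varepsilon/2$. In each of its periods the total delay is at most $B_0=M^2(2L+1)$.

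Now put $h=\lceil2MB_0/\varepsilon\rceil$ and $H=\lceil2Mh/\varepsilon\rceil$, and consider any policy with $F_{\mathcal E}<\infty$.

**Case 1:** $F_{\mathcal E}\ge B_0$. Repeat the block just constructed, and fill up to length $H$ with fewer than $2L$ closed periods. The average delay is at most $B_0$. The average weight is at most $\rho^*+\varepsilon/2+2LM/H\le F_{\mathcal A}+\varepsilon$.

**Case 2:** $F_{\mathcal E}<B_0$. Call a period $t$ *high* if $\max\xi(t)>h$. For large $T$, at most $B_0T/h$ of the periods up to $T$ are high. So some residue class modulo $H$ contains at most $B_0T/(hH)$ of them.

Cut the periods $2,\dots,T$ into windows of length $H$ such that the last $h$ periods of each window begin in this residue class. Discard the incomplete windows at both ends. In each window, close the last $h$ periods. If the first of these periods was high, close the whole window.

Run each modified window from $\xi^0$. By monotonicity, none of its delays exceeds the original one, and it ends in $\xi^0$. It is therefore an $H$-block. The average of the points of these blocks lies in $\mathcal K_H$. Its first coordinate is at most $F_{\mathcal E}+o(1)$, and its second is at most

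$$F_{\mathcal A}+Mh/H+MB_0/h+o(1)\le F_{\mathcal A}+\varepsilon+o(1).$$

Since $\mathcal K_H$ is compact, the claim follows as $T\to\infty$.

QED

**Algorithm 1 for approximating (BDM-Rec)**

**Initialize:** Given $\varepsilon$ and a bound $B\in\mathbb Q\cup\{\infty\}$, compute $H$ as in Theorem 4.

**Step 1:** Run through all pairs of integer vectors in $[0,HM^2(H+1)]^2$. For each vector, test whether it gives the total delay and the total weight of an $H$-block.

**Step 2:** Whenever both tests succeed, minimize $f'$ subject to $f\le B$ on the segment between the two block points. Return the smallest value found, or $\infty$ if there is none.

**Theorem 5** *Algorithm 1 returns a value in $[\rho(B),\rho(B)+\varepsilon]$, where $\rho(\infty):=\rho^*$. It can be implemented in space polynomial in the binary input size and in $\log(1/\varepsilon)$.*

**Proof:** The minimum of $f'$ over $\mathcal K_H\cap\{f\le B\}$ is attained on a segment between two block points. The error bound therefore follows from Theorem 4 and the attainability of $\mathcal K_H$.

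All numbers involved have polynomially many bits. A test in Step 1 can guess $Z_1,\dots,Z_H$ one at a time, storing only the state, the period and the two totals. By (Savitch 1970) it can be made deterministic in polynomial space.

QED

By Theorem 4, $\rho^*<\rho$ holds exactly if some block has average weight below $\rho$. Theorem 1 thus implies that no computable function of the input bounds the length of the shortest such block.

## 6 Conclusions and further research

Under a recurring disturbance, no computable window length suffices to decide whether a given rate of missed connections can be beaten. A singly exponential window suffices for any prescribed additive error, and exponential length can already be necessary for an inverse polynomial error. By Theorems 2 and 5, approximating the stability threshold is PSPACE-complete.

These are worst-case statements about constructed networks. In Theorems 1 and 2, delays may become much longer than one period while each connection stays attached to its scheduled trips. In Theorem 3, the period can be chosen longer than the source delay, but binary encoding is needed: with unary source delays the problem lies in NP.

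Two questions remain open. The first is whether approximating $\rho^*$ within a fixed constant factor is still PSPACE-hard, since our gap is only inverse polynomial. The second is whether a bound like Theorem 4 holds with headway constraints, where the order of the trains becomes part of the decision.

## References

S. Almagor, U. Boker, and O. Kupferman. What's decidable about weighted automata? In *Proceedings of ATVA*, 2011.

I. Bárány and V. S. Grinberg. On some combinatorial questions in finite-dimensional spaces. *Linear Algebra and its Applications*, 41:1–9, 1981.

A. Berger, R. Hoffmann, U. Lorenz, and S. Stiller. Online railway delay management: Hardness, simulation and computation. *Simulation*, 87(7):616–629, 2011.

T. van den Boom and B. De Schutter. Modelling and control of discrete event systems using switching max-plus-linear systems. *Control Engineering Practice*, 14(10):1199–1211, 2006.

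T. Colcombet and L. Daviaud. Approximate comparison of distance automata. In *Proceedings of STACS*, 2013.

A. Condon, J. Feigenbaum, C. Lund, and P. Shor. Random debaters and the hardness of approximating stochastic functions. *SIAM Journal on Computing*, 26(2):369–400, 1997.

L. Daviaud, P. Guillon, and G. Merlet. Comparison of max-plus automata and joint spectral radius of tropical matrices. In *Proceedings of MFCS*, 2017.

A. Degorre, L. Doyen, R. Gentilini, J.-F. Raskin, and S. Toruńczyk. Energy and mean-payoff games with imperfect information. In *Proceedings of CSL*, 2010.

M. Gatto, B. Glaus, R. Jacob, L. Peeters, and P. Widmayer. Railway delay management: Exploring its algorithmic complexity. In *Proceedings of SWAT*, LNCS 3111, pages 199–211, 2004.

M. Gatto, R. Jacob, L. Peeters, and A. Schöbel. The computational complexity of delay management. In *Proceedings of WG*, LNCS 3787, pages 227–238, 2005.

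A. Ginkel and A. Schöbel. To wait or not to wait? The bicriteria delay management problem in public transportation. *Transportation Science*, 41(4):527–538, 2007.

R. M. P. Goverde. Railway timetable stability analysis using max-plus system theory. *Transportation Research Part B*, 41(2):179–201, 2007.

J.-J. Hébrard. An algorithm for distinguishing efficiently bit-strings by their subsequences. *Theoretical Computer Science*, 82:35–49, 1991.

B. Heidergott and R. de Vries. Towards a (max,+) control theory for public transportation networks. *Discrete Event Dynamic Systems*, 11:371–398, 2001.

D. Krob. The equality problem for rational series with multiplicities in the tropical semiring is undecidable. *International Journal of Algebra and Computation*, 4(3):405–425, 1994.

M. Minsky. *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.

J. B. Orlin. The complexity of dynamic languages and dynamic optimization problems. In *Proceedings of STOC*, 1981.

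W. J. Savitch. Relationships between nondeterministic and deterministic tape complexities. *Journal of Computer and System Sciences*, 4(2):177–192, 1970.

A. Shamir. IP = PSPACE. *Journal of the ACM*, 39(4):869–877, 1992.
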